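\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{charter}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[hidelinks]{hyperref}

\newcommand{\A}{\mathbf{a}}
\newcommand{\I}{\mathcal{I}}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\sub}{sub}
\DeclareMathOperator{\env}{env}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Online House Allocation with Short Chains:\\ The Exact Threshold for Envy-Freeability and the Trade-off Below It}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online house allocation, houses arrive one by one and each arrival may set off a chain of reassignments among $n$ agents. Teh, Cohen, Celine, Yu, and Wooldridge showed that chains of length $n$ suffice to keep the allocation welfare-maximizing, and hence envy-freeable by subsidies. They also showed that deterministic envy-freeability needs length at least $\lceil n/2\rceil+1$. We close this gap: length exactly $n$ is needed, for every $n\ge2$. We also extend their positive theorem to shorter chains. For utilities in $[0,1]$ and every $1\le k<n$, we give a deterministic polynomial-time algorithm with chains of length at most $k$ that leaves each agent with envy at most $\eta=4\ln(1+n/k)/k$ after subsidies, and obtains a $1-\eta$ fraction of the optimal welfare. Thus, tolerating envy $\varepsilon$ reduces the chain length from $n$ to $O(\log n/\varepsilon)$. For $k\le n-2$, every deterministic algorithm can be forced to leave envy $1/(2k+4)$, so the envy bound is tight up to its logarithmic factor. Finally, for arbitrary utilities in $[0,1]$ and chains of length up to $n$, we show that the optimal deterministic additive loss in total subsidy is exactly $(n-1)^2/n$. This value was open for $n\ge3$ even under identical utilities.
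\end{abstract}

\section{Introduction}

A housing office that receives a new apartment can often make the best use of it by moving a current tenant. The vacated apartment may then suit a second tenant, whose apartment suits a third. Every such move has a cost, and the moves have to be coordinated. An office can perhaps arrange a handful of them when a unit opens, but it cannot relocate everyone it serves.

The underlying model is \emph{house allocation}, where each of $n$ agents is to receive one house~\cite{HZ79}. Envy is in general unavoidable in this model, but it can be removed by payments if the allocation is chosen well. Allocations for which this is possible are called \emph{envy-freeable}~\cite{HS19,Choo24}. Teh et al.~\cite{Teh26} recently formulated an online version in which every arrival is followed by at most one chain of moves. They call an algorithm \emph{$k$-flexible} if its chains involve at most $k$ agents. Their main positive theorem gives an $n$-flexible algorithm that maintains a welfare-maximizing, and therefore envy-freeable, allocation. They also prove that a deterministic algorithm needs $k\ge\lceil n/2\rceil+1$ to guarantee envy-freeability.

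These bounds meet only for $n\in\{2,3\}$, and they offer no guarantee to an office whose chains must be short. We therefore ask two questions. Is it really necessary to move every agent? And if only $k$ agents may move, how much envy remains after subsidies are paid?

\subsection{Our Contributions}

In this overview, utilities lie in $[0,1]$. The \emph{residual envy} of an allocation is the largest envy of one agent toward another under the best choice of subsidies. It is zero exactly for envy-freeable allocations.

\paragraph{Fairness with short chains.}
For every $1\le k<n$, we give a deterministic polynomial-time $k$-flexible algorithm with residual envy at most
\[
\eta=\frac{4\ln(1+n/k)}{k}
\]
and welfare at least $1-\eta$ times the optimum (Theorem~\ref{thm:main}). Both guarantees hold after every round from the $n$th onward, however many houses arrive, and a total subsidy of $n-1$ suffices. In particular, for any fixed tolerance for envy, chains of logarithmic length replace chains of linear length.

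\paragraph{The exact cost of envy-freeability.}
For every $n\ge2$, no deterministic $(n-1)$-flexible algorithm guarantees envy-freeability, even when only $n$ houses arrive (Theorem~\ref{thm:exact}). The threshold is therefore exactly $n$. For $1\le k\le n-2$, we show that deterministic algorithms can be forced to leave residual envy $1/(2k+4)$ (Theorem~\ref{thm:lower}). In this range our envy bound is optimal up to a factor $O(\log(1+n/k))$, which is constant when $k=\Omega(n)$. For $k<n/2$, an $\Omega(1/k)$ bound also holds for randomized algorithms against a non-adaptive adversary (Proposition~\ref{prop:random}).

\paragraph{The optimal additive subsidy loss.}
Teh et al.\ bound the excess of the online subsidy over the offline optimum by $(n-1)^2/n$ for identical utilities. Their first open problem is to find the optimal deterministic bound in that setting for $n\ge3$. We show that it is exactly $(n-1)^2/n$, and that an $n$-flexible algorithm attains it for \emph{arbitrary} utilities in $[0,1]$ (Theorem~\ref{thm:loss}).

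\subsection{Related Work}

\paragraph{House allocation and subsidies.}
Halpern and Shah~\cite{HS19} characterized envy-freeable allocations. Choo et al.~\cite{Choo24} and Dai et al.~\cite{Dai26} study the complexity of minimizing subsidies in offline house allocation. The closest work to ours is that of Teh et al.~\cite{Teh26}, whose model we use unchanged. They prove that length $n$ is necessary for \emph{welfare maximization}, using an instance with $n+1$ houses. That instance says nothing about envy-freeability, which can be preserved by rejecting the extra house. Huang and Teh~\cite{HT26} study online fair division under a form of recourse that restricts the kind of change allowed.

\paragraph{Online and dynamic matching with recourse.}
Bernstein, Holm, and Rotenberg~\cite{BHR19} bound the amortized recourse of online maximum-cardinality matching. Shin et al.~\cite{Shin20} impose a budget on each arrival. They find the optimal deterministic ratio for unweighted graphs, and the ratio $1/2$ for weighted graphs with what we would call chains of length two. Llancam\'an and Soto~\cite{LS26} also study short augmenting paths. Approximately maximum-weight matchings can be maintained with low worst-case recourse when the weight range is bounded~\cite{SS18}, and with low amortized recourse in general~\cite{BCD24}. These results concern the total size or weight of a matching, which does not control the envy of an individual agent. The contribution of Theorem~\ref{thm:main} is the guarantee for every agent. We make no optimality claim for its welfare bound alone.

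\paragraph{Techniques.}
Our analysis uses dual variables as in the Hungarian method~\cite{Kuhn55}, with complementary slackness relaxed as in the auction algorithm~\cite{Ber88} and its multiplicative variant~\cite{ZH23}. The idea that a multiplicative local condition keeps update chains short appears in dynamic edge orientation~\cite{Che23}. Our subsidy bound compares demand sets in two markets, in the manner of Demange and Gale~\cite{DG85} and Demange, Gale, and Sotomayor~\cite{DGS86}.

\section{Preliminaries}\label{sec:prelim}

We write $[z]=\{1,\dots,z\}$. An instance $\I$ has agents $N=[n]$, where $n\ge2$, and houses $h_1,\dots,h_m$, where $m\ge n$. House $h_t$ and the utilities $u_i(h_t)\ge0$ are revealed in round $t$. The algorithm knows $n$ but not $m$. Let $H^t=\{h_1,\dots,h_t\}$.

An \emph{allocation} $\A=(a_1,\dots,a_n)$ gives distinct houses to some of the agents, whom we call \emph{assigned}. It is \emph{complete} if all agents are assigned. Its \emph{welfare} $W(\A)$ is the sum of $u_i(a_i)$ over the assigned agents. An \emph{adaptive} adversary chooses each house after seeing the algorithm's earlier decisions, while a \emph{non-adaptive} adversary fixes the instance beforehand.

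\subsection{Recourse}

An online algorithm starts from the empty allocation $\A^0$ and holds $\A^t$ after round $t$. A house of $H^t$ that is not used by $\A^t$ is \emph{discarded} and is lost for good. The algorithm is \emph{valid} if $\A^m$ is complete on every instance.

\begin{definition}[Chains and flexibility~\cite{Teh26}]
A \emph{chain of length $\ell$} in round $t$ consists of distinct agents $i_1,\dots,i_\ell$, of whom the first $\ell-1$ are assigned. Agent $i_1$ takes $h_t$, and each later agent $i_r$ takes the former house of $i_{r-1}$. If $i_\ell$ had a house, it is discarded. An algorithm is \emph{$k$-flexible} if in each round it rejects the new house or performs one chain of length at most $k$.
\end{definition}

Because the input may end in round $n$, a valid algorithm discards nothing in the first $n$ rounds. This has the following consequence.

\begin{observation}\label{obs:first}
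In each round $t\le n$, a valid $k$-flexible algorithm performs a chain that ends at a previously unassigned agent, whom we denote by $v_t$. The agents assigned in $\A^t$ are $v_1,\dots,v_t$. If $v_t$ receives $h_t$ in round $t$, then no other agent moves in that round.
\end{observation}

\subsection{Fairness Goal: Envy after Subsidies}

\begin{definition}[Residual envy]
The \emph{residual envy} of a complete allocation $\A$ is
\[
\env(\A)=\min_{\mathbf s\in\mathbb R^N_{\ge0}}\ \max_{i,j\in N}\ \bigl(u_i(a_j)+s_j-u_i(a_i)-s_i\bigr).
\]
A subsidy vector $\mathbf s$ is \emph{envy-eliminating} if the inner maximum is $0$. The allocation is \emph{envy-freeable} if $\env(\A)=0$.
\end{definition}

Let $\sub(\A)$ be the least total of an envy-eliminating subsidy vector, or $\infty$ if there is none. For a set $S$ of $n$ houses, let $\mu(S)$ be the minimum of $\sub(\A)$ over complete allocations of $S$. Let $\OPT(\I)$ be the minimum of $\mu(S)$ over all such sets. An algorithm has \emph{additive loss} at most $\beta$ on a class of instances if $\sub(\A^m)\le\OPT(\I)+\beta$ throughout the class.

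The \emph{envy graph} of $\A$ is the complete directed graph on $N$ in which $i\to j$ has weight $u_i(a_j)-u_i(a_i)$. We use the following known results.

\begin{proposition}[Halpern and Shah~\cite{HS19}]\label{prop:hs}
For a complete allocation, the following are equivalent: it is envy-freeable; its envy graph has no cycle of positive weight; no permutation of its houses increases welfare.
\end{proposition}

In particular, when $m=n$, the envy-freeable allocations are exactly those of maximum welfare.

\begin{proposition}[Teh et al.~{\cite[Theorem 3.2, Proposition 3.3, Theorem 5.1]{Teh26}}]\label{prop:teh}
\leavevmode
\begin{enumerate}
\item[(a)] Some deterministic valid $n$-flexible algorithm always returns a welfare-maximizing allocation.
\item[(b)] For $k<\lceil n/2\rceil+1$, no deterministic valid $k$-flexible algorithm always returns an envy-freeable allocation, even when $m=n$.
\item[(c)] Some deterministic valid polynomial-time $n$-flexible algorithm satisfies $\sub(\A^m)=\OPT(\I)$ whenever $m\in\{n,n+1\}$.
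\end{enumerate}
\end{proposition}

\section{Envy-Freeability and Chain Length}\label{sec:chains}

In this section we construct a $k$-flexible algorithm with small residual envy. The obstacle is that the best chain may be too long, and the errors made by choosing shorter ones may accumulate over many rounds. We handle this by discounting the influence of the new house at each step of a chain. Fix $1\le k<n$ and a rational number $\gamma$ with
\begin{equation}\label{eq:gamma}
(1+n/k)^{-2/k}\ \le\ \gamma\ \le\ (1+n/k)^{-2/(k+1)}.
\end{equation}

We represent discarding by a dummy agent $\bot$ with $u_\bot\equiv0$, and put $N^+=N\cup\{\bot\}$. Consider round $t$ and write $\A=\A^{t-1}$. The \emph{exits} are the unassigned agents of $N$ if $t\le n$. If $t>n$, the only exit is $\bot$. A \emph{route} is a sequence $Q=(i_1,\dots,i_\ell)$ with $\ell\ge1$ in which $i_1,\dots,i_{\ell-1}$ are assigned agents and $i_\ell\in N^+$. Entries may repeat. The route is \emph{finished} if $i_\ell$ is an exit.

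For a real number $x$, to be read as a tentative subsidy attached to $h_t$, the \emph{value} of a route is defined recursively by
\begin{equation}\label{eq:value}
V_{(i)}(x)=u_i(h_t)+x,\qquad
V_{(Q,i)}(x)=u_i(a_j)-u_j(a_j)+\gamma V_Q(x),
\end{equation}
where $j$ is the last entry of $Q$. For a route with $\ell$ entries, this is an affine function of $x$ with slope $\gamma^{\ell-1}$.

To \emph{execute} a finished route with distinct entries, we pass $h_t$ to $i_1$ and $a_{i_{r-1}}$ to $i_r$ for each $r\ge2$. A house passed to $\bot$ is discarded. This is a rejection or a chain of length at most $\ell$.

\begin{algorithm}[ht]
\caption{Discounted chain algorithm}\label{alg:discount}
\begin{algorithmic}[1]
\STATE Start with the empty allocation and the \emph{baseline} $b^0\gets0$.
\FOR{each arriving house $h_t$}
\STATE Let $S(x)$ be the largest value of a finished route with at most $k$ entries.
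\STATE Let $L(x)$ be the maximum of $b^{t-1}$ and the values of all finished routes with at least $k+1$ and at most $n+1$ entries.
\STATE Let $x_t$ be the solution of $S(x)=L(x)$, and set $b^t\gets S(x_t)$.
\STATE Among the finished routes with $V_Q(x_t)=b^t$, execute one with the fewest entries, breaking ties by a fixed rule.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Apart from the allocation, Algorithm~\ref{alg:discount} remembers only the baseline. It picks the point at which the best short route catches up with both the old baseline and the long routes. The analysis gives each agent a target $p_i$ for her utility including subsidy. She attains a $\gamma$ fraction of the target, and no house with its subsidy is worth more than the target to her. The next lemma shows that such targets exist and stay bounded.

\begin{lemma}\label{lem:invariant}
Suppose that all utilities lie in $[0,U]$. Every round of Algorithm~\ref{alg:discount} is well defined, and the executed route has at most $k$ entries, all distinct. After every round, the baseline $b$ is non-negative, and there are numbers $(p_i)_{i\in N^+}$ such that the current allocation $\A$ satisfies:
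\begin{enumerate}
\item[(I1)] $b\le p_i\le b+U$ for all $i\in N^+$, and $p_i=b$ if $i$ is unassigned or $i=\bot$;
\item[(I2)] $p_i\ge u_i(a_j)-u_j(a_j)+\gamma p_j$ for all $i\in N^+$ and all assigned $j$;
\item[(I3)] $u_i(h)\le p_i-b$ for all $i\in N$ and all discarded houses $h$;
\item[(I4)] $\sum_{i\in N}(p_i-b)\ge nb$.
\end{enumerate}
\end{lemma}

Property (I4) is what stops errors from accumulating. The baseline rises only because of a long route, and the discount then forces the targets along that route to rise much faster. Since no target exceeds the baseline by more than $U$, the baseline never exceeds $U$. This leads to our main theorem.

\begin{theorem}\label{thm:main}
Let $1\le k<n$ and $\eta=4\ln(1+n/k)/k$. Algorithm~\ref{alg:discount} is deterministic, valid, and $k$-flexible, and it can be implemented in polynomial time. If all utilities lie in $[0,U]$, then after every round $t\ge n$:
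\begin{enumerate}
\item[(a)] $\env(\A^t)\le\eta U$, and this bound is met by subsidies of at most $U$ per agent and $(n-1)U$ in total;
\item[(b)] $W(\A^t)\ge(1-\eta)W(\mathbf c)$ for every complete allocation $\mathbf c$ of houses from $H^t$.
\end{enumerate}
The algorithm needs to know neither $m$ nor $U$.
\end{theorem}

Together with Proposition~\ref{prop:teh}(a), this shows that chains of length $\min\{n,\lceil4\ln(n+1)/\varepsilon\rceil\}$ suffice for residual envy $\varepsilon U$.

\subsection{Recourse Lower Bounds}

We next show that some residual envy is unavoidable for every $k<n$.

\begin{theorem}\label{thm:exact}
For every $n\ge2$, no deterministic valid $(n-1)$-flexible algorithm always returns an envy-freeable allocation, even when $m=n$. Hence the least flexibility with which a deterministic algorithm can guarantee envy-freeability is exactly $n$.
\end{theorem}

The adversary arranges the agents along a path in the order in which the algorithm first houses them. When two unassigned agents remain, it releases a house that places them at opposite ends of the path. Whichever of them is served last, the final house can be directed to the other end.

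A shorter path gives a quantitative bound.

\begin{theorem}\label{thm:lower}
Let $1\le k\le n-2$. For every deterministic valid $k$-flexible algorithm, there is an instance with $m=n$ and utilities in $\{0,\frac12,1\}$ on which $\env(\A^n)\ge1/(2k+4)$.
\end{theorem}

For $k<n/2$, randomization cannot beat the order $1/k$ either.

\begin{proposition}\label{prop:random}
Let $1\le k<n/2$. For every randomized valid $k$-flexible algorithm, there is a fixed instance with $m=n$ and utilities in $\{0,1\}$ on which $\env(\A^n)\ge1/(2k+2)$ with probability at least $1/2$.
\end{proposition}

The proofs for this section are in Appendix~\ref{app:chains}.

\section{Optimal Additive Subsidy Guarantees}\label{sec:subsidy}

We now return to exact envy-freeness and consider the total payment. With utilities in $[0,1]$, a given set of $n$ houses may require a subsidy of $n-1$. Teh et al.\ showed that, for identical utilities, one spare house lowers the worst case to $(n-1)^2/n$. Their argument sorts the houses by their common value. No such order exists in general, but the bound survives.

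\begin{lemma}\label{lem:selection}
For arbitrary utilities in $[0,1]$, every set of $n+1$ houses contains a set $S$ of $n$ houses with $\mu(S)\le(n-1)^2/n$.
\end{lemma}

If the lemma failed, each of the $n+1$ choices of $S$ would have a unique unsubsidized house. The proof compares the choices in pairs and shows that these houses cannot be consistent with one another. For the matching online lower bound, the adversary keeps releasing a copy of whichever house has just been discarded.

\begin{theorem}\label{thm:loss}
For every $n\ge2$ and arbitrary utilities in $[0,1]$, there is a deterministic valid polynomial-time $n$-flexible algorithm with additive loss at most $(n-1)^2/n$. No deterministic valid algorithm has smaller additive loss. The lower bound holds for identical utilities and $m=3n-2$, even if the algorithm may rearrange all undiscarded houses in every round.
\end{theorem}

The proofs for this section are in Appendix~\ref{app:subsidy}.

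\section{Conclusion and Future Work}

A deterministic algorithm that guarantees exact envy-freeability must be prepared to move all $n$ agents at once. For utilities in $[0,1]$, it needs to move only $O(\log n/\varepsilon)$ agents if envy $\varepsilon$ is tolerated. We have also determined the optimal deterministic additive subsidy loss for every number of agents.

We have not determined whether the factor $\ln(1+n/k)$ in Theorem~\ref{thm:main} is necessary. This matters most when $k$ is below order $\log n$, where our upper bound is trivial. For $k=n-1$, we show that some envy is unavoidable but do not find its order. The optimal additive loss of randomized algorithms against a non-adaptive adversary also remains open.

\begin{thebibliography}{99}
\small
\bibitem{BCD24} A.~Bernstein, J.~Chen, A.~Dudeja, Z.~Langley, A.~Sidford, and T.-W.~Tu. Matching composition and efficient weight reduction in dynamic matching. arXiv:2410.18936, 2024.
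\bibitem{BHR19} A.~Bernstein, J.~Holm, and E.~Rotenberg. Online bipartite matching with amortized $O(\log^2 n)$ replacements. \emph{Journal of the ACM}, 66(5), 2019.
\bibitem{Ber88} D.~P.~Bertsekas. The auction algorithm: A distributed relaxation method for the assignment problem. \emph{Annals of Operations Research}, 14, 1988.
\bibitem{Che23} C.~Chekuri, A.~B.~Christiansen, J.~Holm, I.~van der Hoog, K.~Quanrud, E.~Rotenberg, and C.~Schwiegelshohn. Adaptive out-orientations with applications. arXiv:2310.18146, 2023.
\bibitem{Choo24} D.~Choo, Y.~H.~Ling, W.~Suksompong, N.~Teh, and J.~Zhang. Envy-free house allocation with minimum subsidy. arXiv:2403.01162, 2024.
\bibitem{Dai26} S.~Dai, M.~Li, X.~Wu, and Y.~Zhang. The complexity of minimizing subsidies in envy-free house allocation. arXiv:2608.22216, 2026.
\bibitem{DG85} G.~Demange and D.~Gale. The strategy structure of two-sided matching markets. \emph{Econometrica}, 53(4), 1985.
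\bibitem{DGS86} G.~Demange, D.~Gale, and M.~Sotomayor. Multi-item auctions. \emph{Journal of Political Economy}, 94(4), 1986.
\bibitem{HS19} D.~Halpern and N.~Shah. Fair division with subsidy. In \emph{Proceedings of SAGT}, 2019.
\bibitem{HT26} Y.~Huang and N.~Teh. Online fair division with upgrade recourse. arXiv:2610.16943, 2026.
\bibitem{HZ79} A.~Hylland and R.~Zeckhauser. The efficient allocation of individuals to positions. \emph{Journal of Political Economy}, 87(2), 1979.
\bibitem{Kuhn55} H.~W.~Kuhn. The Hungarian method for the assignment problem. \emph{Naval Research Logistics Quarterly}, 2, 1955.
\bibitem{LS26} M.~Llancam\'an and J.~A.~Soto. Deterministic online matching under short augmenting paths and restricted vertex reassignments. arXiv:2609.19001, 2026.
\bibitem{Shin20} Y.~Shin, K.~Kim, S.~Lee, and H.-C.~An. Online graph matching problems with a worst-case reassignment budget. arXiv:2003.05175, 2020.
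\bibitem{SS18} N.~Solomon and S.~Solomon. A generalized matching reconfiguration problem. arXiv:1803.05825, 2018.
\bibitem{Teh26} N.~Teh, S.~Cohen, K.~F.~Celine, B.~Yu, and M.~J.~Wooldridge. Online house allocation with subsidy. arXiv:2609.29691, 2026.
\bibitem{ZH23} D.~W.~Zheng and M.~Henzinger. Multiplicative auction algorithm for approximate maximum weight bipartite matching. arXiv:2301.09217, 2023.
\end{thebibliography}

\appendix

\section{Omitted Proofs from Section~\ref{sec:chains}}\label{app:chains}

\subsection{Proof of Lemma~\ref{lem:invariant}}

\begin{proof}
We use induction on the round. Initially, $b=0$ and $p\equiv0$ satisfy (I1)--(I4). Let $\A$, $b$, and $p$ satisfy them after round $t-1$. We first study the routes of round $t$, then define new targets, and finally check the four properties.

\paragraph{The new baseline.}
An exit on its own is a finished route. Hence $S$ is the maximum of a nonempty finite family of affine functions with slopes at least $\gamma^{k-1}$. The function $L$ is the maximum of a nonempty finite family with slopes at most $\gamma^k$. Thus $S-L$ is continuous and increases at rate at least $\gamma^{k-1}-\gamma^k>0$, so it has a unique zero $x_t$. Put
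\[
b'=S(x_t)=L(x_t),\qquad \theta=b'-b\ge0.
\]
From now on, all route values are taken at $x_t$.

\paragraph{Removing repetitions.}
The \emph{surplus} of a route $Q$ ending at $j$ is $e(Q)=V_Q-p_j$. By \eqref{eq:value} and (I2),
\begin{equation}\label{eq:decay}
e(Q,i)=u_i(a_j)-u_j(a_j)+\gamma V_Q-p_i\le\gamma\,e(Q).
\end{equation}
Let $Q=(i_1,\dots,i_\ell)$ have $e(Q)\ge0$, and let $Q_r$ be its prefix with $r$ entries. By \eqref{eq:decay}, we have $e(Q_1)\ge\dots\ge e(Q_\ell)\ge0$, and all these inequalities are strict if $e(Q)>0$. Suppose that $i_r=i_{r'}$ with $r<r'$. Deleting the entries in positions $r+1,\dots,r'$ leaves a route with the same last entry, and changes the value by
\[
\gamma^{\ell-r'}(V_{Q_r}-V_{Q_{r'}})=\gamma^{\ell-r'}\bigl(e(Q_r)-e(Q_{r'})\bigr).
\]
So removing a repetition does not decrease the value if $e(Q)\ge0$, and strictly increases it if $e(Q)>0$.

We deduce that
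\begin{equation}\label{eq:exit}
V_Q\le b'\quad\text{for every route $Q$ that ends at an exit or at $\bot$.}
\end{equation}
Indeed, exits have target $b$, so a finished route of value above $b'$ has positive surplus. Removing its repetitions gives a finished route with at most $n+1$ entries and value above $b'$. This contradicts $S(x_t)=L(x_t)=b'$. If a route ends at $\bot$, replacing $\bot$ by an exit does not decrease its value, because utilities are non-negative. This proves \eqref{eq:exit}.

Let $Q^*$ be the route chosen by the algorithm. It has at most $k$ entries because $S(x_t)=b'$, and its surplus is $\theta\ge0$. Removing a repetition from it would give a shorter finished route, whose value would equal $b'$ by \eqref{eq:exit}. Hence its entries are distinct, and the round is well defined. Let $\A'$ be the resulting allocation.

\paragraph{The new targets and (I1).}
For $i\in N^+$, define
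\[
p'_i=\max\bigl(\{p_i+\theta\}\cup\{V_Q: Q\text{ is a route ending at }i\}\bigr).
\]
The maximum exists: a route of value above $p_i+\theta$ has positive surplus, so it is dominated by one of the finitely many routes with distinct entries. By definition,
\begin{equation}\label{eq:monotone}
p'_i-b'\ge p_i-b\ge0.
\end{equation}
Replacing the last entry of a route by $\bot$ lowers its value by at most $U$. By \eqref{eq:exit}, every route therefore has value at most $b'+U$. Also $p_i+\theta\le b'+U$, so $p'_i\le b'+U$. If $i$ is an exit or $i=\bot$, then $p_i+\theta=b'$, and \eqref{eq:exit} gives $p'_i=b'$. Every agent unassigned in $\A'$ is an exit of round $t$, so (I1) holds.

\paragraph{Properties (I2) and (I3).}
Put $\tau(h_t)=x_t$, and $\tau(a_j)=\gamma p'_j-u_j(a_j)$ for each $j$ assigned in $\A$. For each of these houses $h$,
\begin{equation}\label{eq:feasible}
u_i(h)+\tau(h)\le p'_i\quad\text{for all }i\in N^+.
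\end{equation}
For $h=h_t$, the left side is $V_{(i)}$. For $h=a_j$, there are two cases. If $p'_j=V_Q$ for a route $Q$ ending at $j$, the left side is $V_{(Q,i)}$. Otherwise $p'_j=p_j+\theta$, and by (I2) the left side is at most $p_i+\gamma\theta\le p'_i$.

Write $Q^*=(i_1,\dots,i_\ell)$. We claim that $V_{Q^*_r}=p'_{i_r}$ for all $r\in[\ell]$. Since $e(Q^*_r)\ge e(Q^*)=\theta$, we have $V_{Q^*_r}\ge p_{i_r}+\theta$. A route to $i_r$ of value above $V_{Q^*_r}$, followed by the rest of $Q^*$, would be a finished route of value above $b'$, contrary to \eqref{eq:exit}. This proves the claim. By \eqref{eq:value}, the house $h$ passed to $i_r$ therefore satisfies
\begin{equation}\label{eq:tight}
u_{i_r}(h)+\tau(h)=p'_{i_r}.
\end{equation}

Now let $j$ be assigned in $\A'$. Then $\gamma p'_j-u_j(a'_j)\le\tau(a'_j)$. If $j$ is not on $Q^*$, this is an equality by the definition of $\tau$. If $j$ is on $Q^*$, it follows from \eqref{eq:tight} and $p'_j\ge0$. Combining this inequality with \eqref{eq:feasible} gives (I2).

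A house $h$ discarded in round $t$ is passed to $\bot$, so \eqref{eq:tight} gives $\tau(h)=b'$. Then \eqref{eq:feasible} gives (I3) for $h$. For houses discarded earlier, (I3) persists by \eqref{eq:monotone}.

\paragraph{Property (I4).}
If $\theta=0$, then (I4) follows from \eqref{eq:monotone}. Suppose that $\theta>0$. As $L(x_t)=b'>b$, some finished route with at least $k+1$ entries has value $b'$ and surplus $\theta>0$. Its entries are distinct, since removing a repetition would contradict \eqref{eq:exit}. For $r\in[k]$, let $j_r\in N$ be the entry $r$ positions before the last. By \eqref{eq:decay}, the prefix ending at $j_r$ has surplus at least $\gamma^{-r}\theta$, so $p'_{j_r}-p_{j_r}\ge\gamma^{-r}\theta$. Using \eqref{eq:monotone} for the other agents, we obtain
\[
\sum_{i\in N}(p'_i-b')-\sum_{i\in N}(p_i-b)
\ \ge\ \theta\sum_{r=1}^k(\gamma^{-r}-1)
\ \ge\ \theta k\bigl(\gamma^{-(k+1)/2}-1\bigr)
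\ \ge\ n\theta.
\]
The second step is the inequality of arithmetic and geometric means, and the third uses \eqref{eq:gamma}. Hence (I4) holds for $b'=b+\theta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
By Lemma~\ref{lem:invariant}, the algorithm is $k$-flexible. Each of the first $n$ rounds assigns one more agent, and assigned agents remain assigned, so it is valid.

Fix $t\ge n$, write $\A=\A^t$, and take $b$ and $p$ from Lemma~\ref{lem:invariant}. By (I1) and (I4), $nb\le nU$, and so $p_i\le2U$ for every $i$. By \eqref{eq:gamma},
\[
2(1-\gamma)\le-2\ln\gamma\le\eta.
\]
For $j\in N$, put $\sigma_j=\gamma p_j-u_j(a_j)$. Property (I2) says that $u_i(a_j)+\sigma_j\le p_i$ for all $i\in N^+$. Taking $i=\bot$ gives $\sigma_j\le b$.

\paragraph{Envy and subsidy.}
Let $\hat\sigma_j=\max\{\sigma_j,b-U\}$, which lies in $[b-U,b]$. Since $u_i(a_j)+b-U\le b\le p_i$, for all $i,j\in N$ we have
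\[
u_i(a_j)+\hat\sigma_j\le p_i\qquad\text{and}\qquad u_i(a_i)+\hat\sigma_i\ge\gamma p_i.
\]
Set $s_j=\hat\sigma_j-\min_{i\in N}\hat\sigma_i$. Under these subsidies, the envy of agent $i$ is at most $(1-\gamma)p_i\le\eta U$. Each $s_j$ lies in $[0,U]$ and one of them is zero. This proves (a).

\paragraph{Welfare.}
Put $y(a_j)=b-\sigma_j\ge0$, and $y(h)=0$ for discarded houses. By (I2) and (I3), $u_i(h)\le(p_i-b)+y(h)$ for all $i\in N$ and $h\in H^t$. Every complete allocation $\mathbf c$ of houses from $H^t$ therefore satisfies
\[
W(\mathbf c)\le Z,\qquad\text{where }Z=\sum_{i\in N}(p_i-b)+\sum_{j\in N}y(a_j)=\sum_{i\in N}(p_i-\sigma_i).
\]
By (I4), $\sum_{i\in N}p_i\le2\sum_{i\in N}(p_i-b)\le2Z$. Hence
\[
W(\A)=\sum_{i\in N}(\gamma p_i-\sigma_i)=Z-(1-\gamma)\sum_{i\in N}p_i\ge(1-\eta)Z.
\]
This proves (b) when $\eta\le1$, and (b) is trivial otherwise.

\paragraph{Running time.}
The interval in \eqref{eq:gamma} has length at least $(n+1)^{-4}$, so $\gamma$ can be chosen with $O(\log n)$ bits. Routes with the same number of entries have the same slope. For each $\ell\le n+1$ and each last entry, a best route can thus be found by dynamic programming on \eqref{eq:value}. The functions $S$ and $L$ are then described by at most $n+2$ lines in total. The new baseline is either the old one or the height at which two lines meet whose coefficients depend only on $\gamma$ and the utilities. So for rational utilities all numbers have polynomial size. Subsidies as in (a) can be found by linear programming.
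\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}

\begin{proof}
Flexibility $n$ suffices by Propositions~\ref{prop:hs} and~\ref{prop:teh}(a). For $n\in\{2,3\}$, the lower bound is Proposition~\ref{prop:teh}(b). Let $n\ge4$, fix a deterministic valid $(n-1)$-flexible algorithm, and let $v_1,v_2,\dots$ be as in Observation~\ref{obs:first}. Recall that agents are integers in $[n]$. Put $M=3n$.

\paragraph{The first $n-1$ houses.}
The utilities for $h_1,\dots,h_{n-1}$ are zero, with the following exceptions.
\begin{enumerate}
\item For $j\in[n-3]$, agent $v_j$ values $h_{j+1}$ and $h_{j+2}$ at $M$.
\item Every agent $i\ne v_1$ values $h_2$ at $i$.
\item Let $x=v_{n-2}$, and let $y<z$ be the two agents unassigned after round $n-2$. If $x<z$, then $u_x(h_{n-1})=z-\frac12$. If $x>z$, then $u_z(h_{n-1})=x+\frac12$.
\end{enumerate}
The utilities for each house depend only on decisions made before it arrives. In any allocation, the utilities from items 2 and 3 contribute at most $2n+\frac12<M$.

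\paragraph{Two optimal assignments.}
For $w\in\{y,z\}$, consider a maximum-welfare assignment of $H^{n-1}$ to the agents $v_1,\dots,v_{n-3},x,w$. It gives each of $v_1,\dots,v_{n-3}$ a house of value $M$, since this is possible and the remaining utilities cannot make up for a loss of $M$. If $v_j$ takes $h_{j+2}$ and $j<n-3$, then $v_{j+1}$ must take $h_{j+3}$. So for some $r\in\{0,\dots,n-3\}$, agent $v_j$ takes $h_{j+1}$ when $j\le r$ and $h_{j+2}$ when $r<j\le n-3$. The houses left for $x$ and $w$ are $h_1$ and $h_{r+2}$.

These two agents value only $h_2$ and $h_{n-1}$. Their best contribution is therefore the largest of $u_x(h_2)$, $u_w(h_2)$, $u_x(h_{n-1})$, and $u_w(h_{n-1})$. The table shows that this maximum is positive and uniquely attained. Hence the optimal assignment is unique, and we call it $\mathbf c^w$.
\begin{center}
\begin{tabular}{cccccc}
\toprule
Case & $w$ & The four utilities & House of $x$ & House of $w$ & House of $v_j$, $j\le n-3$\\
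\midrule
$x<z$ & $y$ & $x,\ y,\ z-\frac12,\ 0$ & $h_{n-1}$ & $h_1$ & $h_{j+1}$\\[2pt]
$x<z$ & $z$ & $x,\ z,\ z-\frac12,\ 0$ & $h_1$ & $h_2$ & $h_{j+2}$\\[2pt]
$x>z$ & $y$ & $x,\ y,\ 0,\ 0$ & $h_2$ & $h_1$ & $h_{j+2}$\\[2pt]
$x>z$ & $z$ & $x,\ z,\ 0,\ x+\frac12$ & $h_1$ & $h_{n-1}$ & $h_{j+1}$\\
\bottomrule
\end{tabular}
\end{center}
In both cases, $\mathbf c^y$ and $\mathbf c^z$ give different houses to each of $v_1,\dots,v_{n-2}$.

\paragraph{The last house.}
After round $n-1$, the adversary knows $v_{n-1}$ and $v_n$, which are $y$ and $z$ in some order. It releases a final house $h_n$ worth $nM$ to one chosen agent and $0$ to the others. All other utilities contribute less than $(n-2)M$ to any allocation, so a welfare-maximizing allocation gives $h_n$ to the chosen agent.

If $\A^{n-1}\ne\mathbf c^{v_{n-1}}$, the adversary chooses $v_n$. The unique optimum gives $h_n$ to $v_n$ and agrees with $\mathbf c^{v_{n-1}}$ elsewhere. By Observation~\ref{obs:first}, giving $h_n$ to $v_n$ moves nobody else, so the algorithm cannot reach this optimum.

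If $\A^{n-1}=\mathbf c^{v_{n-1}}$, the adversary chooses $v_{n-1}$. The unique optimum gives $h_n$ to $v_{n-1}$ and agrees with $\mathbf c^{v_n}$ elsewhere. It differs from $\A^{n-1}$ at $v_{n-1}$, at $v_n$, and, by the table, at all other agents. A chain of length at most $n-1$ cannot reach it.

Since $m=n$, Proposition~\ref{prop:hs} shows that in both cases the final allocation is not envy-freeable.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

We first convert a loss of welfare into residual envy. Call an agent \emph{null} if she values every house at zero.

\begin{lemma}\label{lem:gap}
Suppose that $m=n$, all utilities are integer multiples of $\delta>0$, and at most $q$ agents are not null. Then every complete allocation $\A$ that does not maximize welfare has $\env(\A)\ge\delta/(q+1)$.
\end{lemma}

\begin{proof}
By Proposition~\ref{prop:hs}, the envy graph has a positive cycle. Let $C$ be a shortest one. All edges leaving a null agent have weight zero. If $C$ contained two null agents, exchanging their successors would split it into two shorter cycles with the same total weight, where a loop has weight zero. One of them would be positive, a contradiction. Hence $C$ has at most $q+1$ edges, and its weight is at least $\delta$. Subsidies cancel when envy is summed around $C$. So under any subsidies, some agent on $C$ envies her successor by at least $\delta/(q+1)$.
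\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $f=n-1-k\ge1$ and $J=\{f,\dots,n-2\}$, so that $|J|=k$. For $j\in J$, agent $v_j$ values $h_{j+1}$ at $1$, except that $v_f$ values $h_{f+1}$ at $\frac12$. For $j\in J$ with $j\le n-3$, agent $v_j$ also values $h_{j+2}$ at $1$. All other utilities for $H^{n-1}$ are zero. These utilities depend only on earlier decisions of the algorithm.

Call an allocation \emph{aligned} if $v_j$ holds $h_{j+1}$ for every $j\in J$. By downward induction from $j=n-2$, this is the only way to give all these agents positive utility from $H^{n-1}$. So the houses of $H^{n-1}$ contribute $k-\frac12$ to the welfare of an aligned allocation, and at most $k-1$ to that of any other.

If $\A^{n-1}$ is not aligned, let $h_n$ be worth $1$ to $v_n$ and $0$ to the others. Every optimum is aligned and gives $h_n$ to $v_n$. By Observation~\ref{obs:first}, the algorithm cannot reach one.

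If $\A^{n-1}$ is aligned, let $h_n$ be worth $1$ to $v_{n-2}$ and $0$ to the others. The optimal welfare is now $k$. Attaining it requires $v_f$ to take $h_{f+2}$, and then inductively $v_j$ to take $h_{j+2}$ for every $j\in J$. These $k$ agents and $v_n$ would all have to be on the last chain, which is impossible.

In both cases, Lemma~\ref{lem:gap} applies with $\delta=\frac12$ and $q=k+1$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:random}}

\begin{proof}
We use a path instance of the kind familiar from online matching~\cite{Shin20}. For $j\in[2k]$, house $h_j$ is worth $1$ to agents $j$ and $j+1$. House $h_n$ is worth $1$ to agent $1$ in instance $\I_1$, and to agent $2k+1$ in instance $\I_2$. All other utilities are zero. Since $2k\le n-1$, these instances are well defined and agree before round $n$.

Every optimum of $\I_1$ gives agents $1,\dots,2k+1$ the houses $h_n,h_1,\dots,h_{2k}$, in this order. Every optimum of $\I_2$ gives them $h_1,\dots,h_{2k},h_n$. The two lists differ in every position, so any allocation $\A^{n-1}$ disagrees with one of them in at least $k+1$ positions. The distribution of $\A^{n-1}$ is the same on both instances. Hence, on one of them, the algorithm misses the optimum with probability at least $1/2$. Now apply Lemma~\ref{lem:gap} with $\delta=1$ and $q=2k+1$.
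\end{proof}

\section{Omitted Proofs from Section~\ref{sec:subsidy}}\label{app:subsidy}

Throughout this appendix, let $\beta=(n-1)^2/n=n-2+1/n$.

\subsection{Proof of Lemma~\ref{lem:selection}}

\begin{proof}
Let $H$ be a set of $n+1$ houses, and suppose that $\mu(H\setminus\{f\})>\beta$ for every $f\in H$. For each $f$, fix an allocation of $H\setminus\{f\}$ with envy-eliminating subsidies of minimum total, and call this \emph{market $f$}. Let $s^f(h)$ be the subsidy paid to the holder of $h$. Agent $i$ \emph{demands} $h$ in market $f$ if $h$ maximizes $u_i(h)+s^f(h)$ over $H\setminus\{f\}$. Every agent demands the house she holds.

\paragraph{A single market.}
By minimality, some house $z(f)\ne f$ has subsidy zero in market $f$. Its holder has utility at most $1$ and envies nobody, so all subsidies are at most $1$. Their total exceeds $n-2+1/n$, and therefore
\begin{equation}\label{eq:large}
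s^f(h)>1/n\quad\text{for every }h\notin\{f,z(f)\}.
\end{equation}
We also have the following property.
\begin{quote}
$(\ast)$ For every nonempty $T\subseteq H\setminus\{f,z(f)\}$, some holder of a house of $T$ in market $f$ demands a house outside $T$.
\end{quote}
Otherwise, we could lower all subsidies on $T$ by the same small amount. They would stay non-negative by \eqref{eq:large}, and no envy would arise, contradicting minimality.

\paragraph{Comparing two markets.}
We claim that
\begin{equation}\label{eq:compare}
z(g)\in\{f,z(f)\}\quad\text{for all distinct }f,g\in H.
\end{equation}
Suppose that this fails for $f$ and $g$. Then $\delta=s^f(z(g))$ is defined and exceeds $1/n$ by \eqref{eq:large}. Let
\[
T=\{h\in H\setminus\{f,g\}: s^g(h)+\delta\le s^f(h)\},
\]
and note that $z(g)\in T$. Let $X$ be the set of agents who demand a house of $T$ in market $g$. It contains the holders of $T$ in that market. The set $H\setminus(T\cup\{g\})$ contains $f$ and omits $z(g)$, so by $(\ast)$ one of its holders in market $g$ also belongs to $X$. Hence $|X|\ge|T|+1$.

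Let $i\in X$ demand $h\in T$ in market $g$. For every $h'\in H\setminus(T\cup\{f,g\})$,
\[
u_i(h')+s^f(h')<u_i(h')+s^g(h')+\delta\le u_i(h)+s^g(h)+\delta\le u_i(h)+s^f(h).
\]
So in market $f$, the agents of $X$ demand only houses of $T\cup\{g\}$. Since $|X|\ge|T|+1$, they are exactly the holders of these houses in market $f$. By $(\ast)$, this forces $z(f)\in T\cup\{g\}$.

Consequently, the agent $i$ who holds $z(f)$ in market $f$ belongs to $X$. Let $h\in T$ be a house she demands in market $g$. For every $h'\ne g$,
\[
s^g(h')\le u_i(h')+s^g(h')\le u_i(h)+s^g(h)\le u_i(h)+s^f(h)-\delta\le u_i(z(f))-\delta\le1-\delta.
\]
One subsidy in market $g$ is zero, so their total is at most $(n-1)(1-\delta)<\beta$. This contradicts our assumption and proves \eqref{eq:compare}.

\paragraph{Completing the proof.}
Fix $g\in H$ and let $c=z(g)$. Since $|H|\ge3$, there is a house $f\notin\{g,c\}$, and \eqref{eq:compare} gives $z(f)=c$. Applying \eqref{eq:compare} twice more gives $z(c)\in\{f,z(f)\}\cap\{g,z(g)\}=\{c\}$. This is impossible, because $c$ is absent from market $c$.
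\end{proof}

\subsection{Proof of Theorem~\ref{thm:loss}}

\begin{proof}
We prove the two bounds in turn.

\paragraph{Upper bound.}
Run the algorithm of Proposition~\ref{prop:teh}(c) for up to $n+1$ rounds, and reject all later houses. If $m=n$, the loss is zero. If $m>n$, the final subsidy is the minimum of $\mu(S)$ over the $n$-element subsets $S$ of $H^{n+1}$. By Lemma~\ref{lem:selection}, this is at most $\beta\le\OPT(\I)+\beta$.

\paragraph{Lower bound.}
Under a common utility function $u$, envy-freeness means that utility plus subsidy is the same for all agents. Hence $\mu(S)=\sum_{h\in S}(\max_{g\in S}u(g)-u(h))$. The adversary starts with the $n+1$ values
\[
\underbrace{0,\dots,0}_{n-1},\quad\frac{n-1}{n},\quad1,
\]
which Teh et al.~\cite{Teh26} used to show that their selection bound is tight. Omitting the value $1$ or a value $0$ leaves a set with $\mu=\beta$. Omitting $(n-1)/n$ leaves a set with $\mu=n-1\ge\beta$.

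In each round $t\ge n+1$, a valid algorithm keeps $n$ of the $n+1$ available houses. Unless $t=3n-2$, in which case the input ends, the adversary next releases a house with the same value as the one just discarded. The available values in every such round thus form the multiset above, and so $\sub(\A^m)\ge\beta$. Only three distinct values occur among the $3n-2$ houses, so some $n$ houses have equal value. Hence $\OPT(\I)=0$, and the additive loss is at least $\beta$.
\end{proof}

\end{document}
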